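# A Short Proof of Risk Consistency in Inverse Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse multiobjective optimization fits the efficient set of a parametric decision making problem to observed decisions. The main statistical result of Dong and Zeng (2018) says that the estimator built from $N$ observations and $K$ sampled weights is risk consistent when both numbers grow. Its proof passes through the stability theory of efficient sets, a perturbation bound, and uniform convergence in two indices. We give an elementary proof that uses none of these. Rounding sets to a finite net controls the sampling error for all parameters and all $K$ at once. An inclusion between sets then reduces the error from sampling weights to its value at one fixed parameter. The proof yields almost sure convergence. It needs no continuity in the parameter, no bound on the observations, and only strict convexity of the objectives.

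*Key words:* inverse optimization; multiobjective optimization; risk consistency; law of large numbers

## 1. Introduction

Investors, customers and planners who face the same alternatives often choose differently, because they weigh the same criteria differently. An analyst who records their choices therefore sees noisy points spread along an efficient set. Dong and Zeng (2018) proposed to learn the underlying decision making problem (DMP) by solving

$$
\min_{\theta\in\Theta}\ \frac1N\sum_{i\in[N]}\ \min_{k\in[K]}\|y_i-S(w_k,\theta)\|^2 ,
$$

where $y_1,\dots,y_N$ are the observations and $S(w_k,\theta)$ is the optimal decision under weight $w_k$ and parameter $\theta$. This is the computable version of their inverse multiobjective optimization problem (IMOP).

Their Theorem 3, which they single out as the most important for computation, is the subject of this paper. It states that the risk of the resulting estimator converges in probability to the least possible risk as $N,K\to\infty$, with no relation imposed between $N$ and $K$.

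The original proof begins by showing that the efficient set moves continuously with $\theta$. That property is fragile. For $\theta\in[0,1]$, consider

$$
\min\ \{(x-1)^2,\ (x-2)^2\}\quad\text{s.t.}\quad -1\le x\le 1,\quad \theta x\le 0. \tag{1}
$$

Both objectives are strongly convex and every feasible set has interior points. Yet the efficient set is $\{1\}$ at $\theta=0$ and $\{0\}$ at every $\theta>0$. The original proof excludes such cases by reading its hypothesis of a nonempty relative interior as strict feasibility of all constraints.

We show that the dependence on $\theta$ is irrelevant to risk consistency. The loss is a squared distance to a subset of a fixed ball, and up to any prescribed accuracy a ball has only finitely many subsets.

### 1.1. Literature Review

Two groups of studies bear on our argument: (i) consistency in inverse optimization, and (ii) consistency in clustering.

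In the first group, Aswani et al. (2018) treat a single objective. In the strictly convex case they combine the maximum theorem of Berge (1963) with the uniform law of large numbers (ULLN) of Jennrich (1969). Dong and Zeng (2018) carry this approach over to several objectives. They obtain continuity of the efficient set from Hogan (1973) and a modified argument of Tanino and Sawaragi (1980). They control the sampling of weights, uniformly in $\theta$, by a perturbation bound of Bonnans and Shapiro (1998).

The model is developed further in Dong and Zeng (2020). Its distributionally robust and online variants (Dong and Zeng 2021, Dong et al. 2020) are analyzed under strong convexity and an additional Lipschitz condition in $\theta$. We know of no later simplification of the consistency proof. Our comparison is with the 2018 argument, the one proof of this theorem that we have examined.

In the second group, Pollard (1981) proves consistency of $k$-means by approximating sets of centers with points of a finite net. Pollard (1982) works with the square root of the risk and the $L^2$ triangle inequality. We borrow both devices. Proposition 1 below is classical in substance. It can also be deduced from Ranga Rao (1962), and its rounding step is the usual proof that the subsets of a ball are totally bounded in Hausdorff distance.

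The argument closest to ours in outline is that of Arias-Castro and Jiang (2020) for $k$-medoids, which builds on Pärna (1986). For a fixed number of centers, they combine a uniform law with an approximation of the competing set of centers. Comparing an estimator with an approximation of one fixed competitor is also standard in the method of sieves (Grenander 1981). Our contribution is to show that these elementary ideas replace all of the parametric analysis in IMOP.

### 1.2. Contributions

(i) *A short and complete proof.* The proof consists of a textbook lemma on weighted sums, two brief propositions and one chain of inequalities, all proved here. Beyond elementary compactness, it uses only the supporting hyperplane theorem, the scalar strong law of large numbers and dominated convergence.

(ii) *A stronger conclusion from fewer hypotheses.* Convergence holds almost surely, and $\Theta$ may be any nonempty set. Strong convexity is relaxed to strict convexity, and bounded observations to a finite second moment. No constraint qualification is needed, so (1) is covered.

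### 1.3. Organization

Section 2 describes the model, and Section 3 proves risk consistency. Section 4, which that proof does not use, derives consequences for recovering parameters and preferences. Section 5 concludes. The two lemmas are proved in the Appendix.

### 1.4. Notation

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $d(y,A)=\inf_{x\in A}\|y-x\|$. The weight simplex is $\mathscr W_p=\{w\in\mathbb R^p_+:\mathbf 1^Tw=1\}$. A limit as $N,K\to\infty$ means a limit as $\min\{N,K\}\to\infty$.

## 2. The Inverse Multiobjective Optimization Model

### 2.1. Decision Making Problem and Its Efficient Set

For each $\theta$ in a nonempty set $\Theta$, consider

$$
\min\ \{f_1(x,\theta),\dots,f_p(x,\theta)\}\quad\text{s.t.}\quad x\in X(\theta)\subseteq\mathbb R^n, \tag{DMP}
$$

and write $\mathbf f=(f_1,\dots,f_p)^T$. A feasible point $x^*$ is *efficient* if no feasible $x$ satisfies $\mathbf f(x,\theta)\le\mathbf f(x^*,\theta)$ with strict inequality in some component. The efficient points form the set $X_E(\theta)$.

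**Assumption 1.** There is a ball $D=\{x\in\mathbb R^n:\|x\|\le B\}$ such that every $X(\theta)$ is a nonempty compact convex subset of $D$. Every $f_l(\cdot,\theta)$ is continuous and strictly convex on $X(\theta)$.

The next fact is standard (Miettinen 1999, Section 3.1).

**Lemma 1 (Weighted sums).** *Suppose Assumption 1 holds. For each $\theta\in\Theta$ and $w\in\mathscr W_p$, the function $w^T\mathbf f(\cdot,\theta)$ has a unique minimizer $S(w,\theta)$ on $X(\theta)$. Moreover,*

$$
X_E(\theta)=\{S(w,\theta):w\in\mathscr W_p\}.
$$

### 2.2. Observations, Weight Samples and Risks

**Assumption 2.** The observations $y_1,y_2,\dots$ are independent copies of a random vector $y\in\mathbb R^n$ with $\mathbb E\|y\|^2<\infty$.

**Assumption 3.** The weight samples $W_K\subseteq\mathscr W_p$, with $|W_K|=K$, satisfy $d(w,W_K)\to0$ as $K\to\infty$ for every $w\in\mathscr W_p$.

Assumption 3 is the property of evenly sampled weights that Dong and Zeng (2018) invoke at the end of the proof of their Proposition 5. They also take the samples to be nested, which we do not need.

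Define the sampled efficient set $X_K(\theta)=\{S(w,\theta):w\in W_K\}$. By Lemma 1,

$$
X_K(\theta)\subseteq X_E(\theta)\subseteq D. \tag{2}
$$

For a nonempty set $A\subseteq D$, let

$$
r(A)=\Big(\mathbb E\,d(y,A)^2\Big)^{1/2},\qquad
r_N(A)=\Big(\frac1N\sum_{i\in[N]}d(y_i,A)^2\Big)^{1/2}.
$$

The function $d(\cdot,A)$ is continuous, and $d(y,A)^2\le(\|y\|+B)^2$ is integrable, so $r(A)$ is finite. Each of the four models of Dong and Zeng (2018) minimizes one of the functions in Table 1 over $\Theta$.

**Table 1. The four models.**

| Model | Objective | Minimizer |
|---|---|---|
| IMOP | $M(\theta)=r(X_E(\theta))^2$ | $\theta^*$ |
| IMOP-EMP | $M^N(\theta)=r_N(X_E(\theta))^2$ | $\hat\theta^N$ |
| IMOP-WS | $M_K(\theta)=r(X_K(\theta))^2$ | $\hat\theta_K$ |
| IMOP-EMP-WS | $M^N_K(\theta)=r_N(X_K(\theta))^2$ | $\hat\theta^N_K$ |

Their formulation of IMOP-EMP-WS has binary variables that assign each observation to a point of $X_K(\theta)$. An optimal assignment picks a nearest point, which gives the last row. We call $M$ the *risk* and put $M^*=\inf_{\theta\in\Theta}M(\theta)$.

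## 3. Risk Consistency of the Estimators

### 3.1. Convergence of the Empirical and Sampled Risks

We first bound the sampling error over all subsets of the ball, whether or not they arise from a DMP.

**Proposition 1 (ULLN over all subsets of $D$).** *Suppose Assumption 2 holds. Then*

$$
\Delta_N:=\sup_{\emptyset\ne A\subseteq D}|r_N(A)-r(A)|\longrightarrow0\quad\text{almost surely.}
$$

*Proof.* Fix $\epsilon>0$ and a finite set $G\subseteq D$ such that every point of $D$ is within $\epsilon$ of $G$. Given $A$, move each of its points to a nearest point of $G$, and call the resulting set $A'\subseteq G$. Then $|d(\cdot,A)-d(\cdot,A')|\le\epsilon$ on $\mathbb R^n$. The $L^2$ triangle inequality gives $|r(A)-r(A')|\le\epsilon$ and $|r_N(A)-r_N(A')|\le\epsilon$. Hence

$$
\Delta_N\le2\epsilon+\max_{\emptyset\neq A'\subseteq G}|r_N(A')-r(A')|. \tag{3}
$$

The maximum has finitely many terms, and each tends to zero almost surely by the strong law of large numbers. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves the claim. ∎

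The maximum in (3) is itself at most $\Delta_N$. Thus $\Delta_N$ is a limit of such maxima and is measurable.

We next let the number of weights grow while the parameter stays fixed.

**Proposition 2 (Pointwise convergence in $K$).** *Suppose Assumptions 1–3 hold. Then $M_K(\theta)\to M(\theta)$ for each $\theta\in\Theta$.*

*Proof.* We drop $\theta$ from the notation. Let $x\in X_E$, and write $x=S(w)$ by Lemma 1. Choose $v_K\in W_K$ with $v_K\to w$, and put $x_K=S(v_K)\in X_K$. By optimality,

$$
v_K^T\mathbf f(x_K)\le v_K^T\mathbf f(x).
$$

Every cluster point $\bar x\in X$ of $(x_K)$ therefore satisfies $w^T\mathbf f(\bar x)\le w^T\mathbf f(x)$, and so equals $x$ by uniqueness. Since $X$ is compact, $x_K\to x$.

Consequently $\limsup_K d(y,X_K)\le\|y-x\|$ for every $y$ and every $x\in X_E$. Taking the infimum over $x$ and using (2), we get $d(y,X_K)\to d(y,X_E)$. Dominated convergence, with bound $(\|y\|+B)^2$, finishes the proof. ∎

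### 3.2. The Main Theorem

We allow the estimator a tolerance:

$$
M^N_K(\hat\theta^N_K)\le\inf_{\theta\in\Theta}M^N_K(\theta)+\eta_{NK}^2, \tag{4}
$$

where the numbers $\eta_{NK}\ge0$ tend to zero as $N,K\to\infty$. Exact minimizers correspond to $\eta_{NK}=0$. For $\eta_{NK}>0$, a point satisfying (4) always exists.

**Theorem 1 (Risk consistency of IMOP-EMP-WS).** *Suppose Assumptions 1–3 hold and $\hat\theta^N_K$ satisfies (4). Then $M(\hat\theta^N_K)\to M^*$ almost surely as $N,K\to\infty$. In particular, for all $\epsilon,\delta>0$ there is $J$ such that*

$$
\mathbb P\big(|M(\hat\theta^N_K)-M^*|>\epsilon\big)<\delta\qquad\text{for all }N,K\ge J. \tag{5}
$$

*Proof.* Write $\hat\theta=\hat\theta^N_K$. For any $\theta\in\Theta$,

$$
\begin{aligned}
\sqrt{M(\hat\theta)}
&\le r(X_K(\hat\theta)) &&\text{by (2)}\\
&\le r_N(X_K(\hat\theta))+\Delta_N &&\text{by the definition of }\Delta_N\\
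&\le r_N(X_K(\theta))+\eta_{NK}+\Delta_N &&\text{by (4)}\\
&\le \sqrt{M_K(\theta)}+\eta_{NK}+2\Delta_N &&\text{by the definition of }\Delta_N.
\end{aligned} \tag{6}
$$

The event $\{\Delta_N\to0\}$ has probability one by Proposition 1, and it does not depend on $\theta$. On this event, Proposition 2 gives $\limsup_{N,K}M(\hat\theta^N_K)\le M(\theta)$ for every $\theta$. Since $M(\hat\theta^N_K)\ge M^*$, the limit is $M^*$.

Thus $\sup_{N,K\ge J}|M(\hat\theta^N_K)-M^*|$ tends to zero almost surely as $J\to\infty$, and hence in probability. This gives (5). ∎

**Remark 1.**

(i) Theorem 1 contains Theorem 3 of Dong and Zeng (2018). Their feasible sets are nonempty, compact, convex and uniformly bounded, and their objectives are continuous and strongly convex, so Assumption 1 holds. Their observations and weights satisfy Assumptions 2 and 3. With $\eta_{NK}=0$ and $M^*=M(\theta^*)$, statement (5) is exactly their double-index convergence in probability.

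(ii) As usual, (5) treats $M(\hat\theta^N_K)$ as a random variable. For a nonmeasurable choice of estimator it holds in outer probability, because the last line of (6) is measurable.

(iii) The argument is pathwise. The weights may therefore be random, provided Assumption 3 holds almost surely.

(iv) The first line of (6) is the reason no uniformity in $\theta$ is needed as $K$ grows. At the random point $\hat\theta$, the error from sampling weights has the favorable sign. Its size matters only at the fixed competitor $\theta$.

Theorems 1 and 2 of Dong and Zeng (2018) follow in the same way.

**Corollary 1 (Risk consistency of IMOP-EMP and IMOP-WS).** *Under Assumptions 1 and 2, minimizers $\hat\theta^N$ of $M^N$ satisfy $M(\hat\theta^N)\to M^*$ almost surely. Under Assumptions 1–3, minimizers $\hat\theta_K$ of $M_K$ satisfy $M(\hat\theta_K)\to M^*$.*

*Proof.* With $X_E$ in place of $X_K$, the chain (6) gives $M(\hat\theta^N)^{1/2}\le M(\theta)^{1/2}+2\Delta_N$ for every $\theta$. For the second claim, (2) and Proposition 2 give $M(\hat\theta_K)\le M_K(\hat\theta_K)\le M_K(\theta)\to M(\theta)$ for every $\theta$. In both cases, take the limit superior and then the infimum over $\theta$. ∎

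## 4. Estimation Consistency under Identifiability

Continuity in $\theta$ becomes relevant when we ask about the parameter itself. For this section only, we restore the regularity used in the original proof.

**Assumption 4.** The set $\Theta$ is a compact subset of a Euclidean space, and $X(\theta)=\{x:\mathbf g(x,\theta)\le\mathbf 0\}$, where $\mathbf g=(g_1,\dots,g_q)^T$ is convex in $x$. Both $\mathbf f$ and $\mathbf g$ are continuous on $\mathbb R^n\times\Theta$. For each $\theta$, some $x$ satisfies $\mathbf g(x,\theta)<\mathbf 0$.

**Lemma 2 (Joint continuity).** *Suppose Assumptions 1–4 hold. Then $S$ is continuous on $\mathscr W_p\times\Theta$. The four objectives in Table 1 are continuous and attain their minima.*

Following Dong and Zeng (2018), call DMP *identifiable* at $\theta_0$ if $\sup_{x\in X_E(\theta_0)}d(x,X_E(\theta))>0$ for every $\theta\ne\theta_0$. The estimated preference $w^{NK}_x$ of a decision $x$ is any minimizer of $\|x-S(w,\hat\theta^N_K)\|$ over $w\in W_K$. Let $\Theta^*$ be the set of minimizers of $M$.

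**Theorem 2 (Consistency of parameters and preferences).** *Suppose Assumptions 1–4 and (4) hold. Almost surely, the following statements hold as $N,K\to\infty$.*

*(a) $d(\hat\theta^N_K,\Theta^*)\to0$.*

*(b) If the support of $y$ equals $X_E(\theta_0)$ and DMP is identifiable at $\theta_0$, then $\hat\theta^N_K\to\theta_0$.*

*(c) If, in addition, $S(\cdot,\theta_0)$ is injective, then $w^{NK}_x\to w$ for every $w\in\mathscr W_p$ and $x=S(w,\theta_0)$.*

*Proof.* (a) For $\epsilon>0$, the set $\{\theta\in\Theta:d(\theta,\Theta^*)\ge\epsilon\}$ is compact. If it is nonempty, the minimum of $M$ on it exceeds $M^*$. By Theorem 1, the estimator eventually lies outside this set.

(b) We have $M(\theta_0)=0$. If $M(\theta)=0$, then the continuous function $d(\cdot,X_E(\theta))$ vanishes on the support $X_E(\theta_0)$, and identifiability forces $\theta=\theta_0$. So $\Theta^*=\{\theta_0\}$, and (a) applies.

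(c) Choose $v_K\in W_K$ with $v_K\to w$. By (b) and Lemma 2,

$$
\|x-S(w^{NK}_x,\hat\theta^N_K)\|\le\|x-S(v_K,\hat\theta^N_K)\|\to0 .
$$

Every cluster point $\bar w$ of $w^{NK}_x$ thus satisfies $S(\bar w,\theta_0)=x$, so $\bar w=w$. The claim follows because $\mathscr W_p$ is compact. ∎

**Remark 2.** Parts (b) and (c) correspond to Theorems 5 and 6 of Dong and Zeng (2018). Those statements ask only that the support be contained in $X_E(\theta_0)$, which is not sufficient. Take $\Theta=[0,1]$, $X(\theta)=[-3,3]$, $f_1=(x-\theta)^2$ and $f_2=(x-\theta-1)^2$. Then $S((1-t,t),\theta)=\theta+t$, so identifiability and injectivity hold at $\theta_0=\frac12$. Let $y\equiv1\in X_E(\theta_0)$, and let every $W_K$ contain $(1,0)$. Then $\hat\theta^N_K=1$ is always an exact minimizer, and it assigns the weight $(1,0)$ instead of $(\frac12,\frac12)$. Risk consistency is unaffected by this issue.

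## 5. Conclusions

Risk consistency in IMOP rests on two facts. The empirical root mean squared distance to a set converges uniformly over all subsets of a ball. The sampled efficient set lies inside the efficient set and, for each fixed parameter, fills it in the limit. Together they give the theorem of Dong and Zeng (2018) in an almost sure form, with no analysis of how the efficient set depends on the parameter. The argument is qualitative, and we have not addressed their separate finite-sample bound for fixed $K$.

## Appendix. Proofs of the Lemmas

### A.1. Proof of Lemma 1

We drop $\theta$ from the notation. For $w\in\mathscr W_p$, the function $w^T\mathbf f$ is continuous and strictly convex on the nonempty compact convex set $X$. It therefore has a unique minimizer $S(w)$. A point dominating $S(w)$ would be a second minimizer, so $S(w)$ is efficient.

Conversely, let $x^*$ be efficient. The set $C=\mathbf f(X)+\mathbb R^p_+$ is convex. It contains $\mathbf f(x^*)$ but no point $\mathbf f(x^*)-t\mathbf 1$ with $t>0$, so $\mathbf f(x^*)$ is a boundary point. The supporting hyperplane theorem gives $w\ne\mathbf 0$ with $w^Tc\ge w^T\mathbf f(x^*)$ for all $c\in C$. Taking $c=\mathbf f(x^*)+e_l$ for each coordinate vector $e_l$ shows that $w\ge\mathbf 0$, so we may scale $w$ into $\mathscr W_p$. Taking $c=\mathbf f(x)$ for $x\in X$ shows that $x^*=S(w)$. ∎

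### A.2. Proof of Lemma 2

Let $(w_j,\theta_j)\to(w,\theta)$, and let $\bar x$ be a cluster point of the bounded sequence $x_j=S(w_j,\theta_j)$. By continuity of $\mathbf g$, we have $\bar x\in X(\theta)$.

If $\mathbf g(x,\theta)<\mathbf 0$, then $x\in X(\theta_j)$ for large $j$, so $w_j^T\mathbf f(x_j,\theta_j)\le w_j^T\mathbf f(x,\theta_j)$. In the limit,

$$
w^T\mathbf f(\bar x,\theta)\le w^T\mathbf f(x,\theta).
$$

Such points $x$ are dense in $X(\theta)$, since the open segment from any feasible point to a strictly feasible one is strictly feasible. Hence $\bar x=S(w,\theta)$, and $S$ is continuous.

By compactness, $S$ is uniformly continuous. When $\theta$ is replaced by $\theta'$, the distance from any point to $X_E(\theta)$ or to $X_K(\theta)$ changes by at most $\sup_{w\in\mathscr W_p}\|S(w,\theta)-S(w,\theta')\|$. By the $L^2$ triangle inequality, the same bound holds for the square root of each objective in Table 1. These objectives are therefore continuous, and they attain their minima on the compact set $\Theta$. ∎
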